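# Path Planning with Side Observations and Non-Additive Losses—When the Hider Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for path planning with side observations assume that the loss of a path is the sum of its edges' losses. The objectives of catching a moving hider or winning a majority of battlefields are not of this form. We treat an arbitrary loss function of the edges' states and show that two invariants govern the minimax regret: the approximate degree of the loss and the Shannon capacity of the observation graph. With $k$ classes of mutually revealing edges and a horizon $k^s$, for non-integer $s$, the regret per stage converges to exactly twice the error of the best approximation of degree $\lfloor s\rfloor$. For every non-additive loss, the worst-case regret is exponential in the independence number for symmetric observation graphs, and is not bounded in terms of it for directed ones. Finally, we determine the time needed to learn the Hide-and-Seek game with a moving hider and generic travel times, up to a constant in the exponent and a polynomial factor. With $n$ moves, $k$ locations and fixed accuracy, it is $\exp\Theta\big(\sqrt n\,\ln(1+k/n^{3/2})\big)$.

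## 1 Introduction

Vu, Loiseau, Silva and Tran-Thanh (2020) cast the repeated Colonel Blotto (CB) and Hide-and-Seek (HS) games as *path planning problems with side-observations* (SOPPP). At each of $T$ stages, a learner chooses one of $P$ paths of length $n$. She sees the losses on her own edges and on the edges that they reveal in an observation graph. If this graph has independence number $\alpha$, a regret of $\tilde O(n\sqrt{\alpha T\ln P})$ is achievable; see also Kocák et al. (2014) and Wen (2025). Thus the number of edges hardly matters, and $\alpha$ takes its place.

This theory needs the loss to be a sum. In the HS game, it can maximize the number of meetings with the hider, but not the probability of meeting him at all. The two objectives differ when the hider moves. We therefore study the following problems.

(i) *SOPPP with a general loss.* The loss of a path is a known function $f$ of the states of its edges. How much do side observations help, and which property of $f$ decides this?

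(ii) *The online HS game with a moving hider.* A seeker makes $n$ moves among $k$ locations and succeeds if she meets the hider at least once. To our knowledge, the only earlier guarantee against the best search comes from treating the $k^n$ searches as unrelated arms.

Our **first contribution** is an answer to (i) for every $f$ (Theorem 4.2). The time needed to reach average regret $\varepsilon$ is exponential in the approximate degree of $f$. The base of the exponential lies essentially between the independence number and the Shannon capacity of the observation graph. For the majority rule, at accuracy $1/n$, it is exactly the capacity. We also show that additive losses are the only ones with a regret bound polynomial in $\alpha$ (Theorem 4.3).

Our **second contribution** is an answer to (ii) for all $n\le k$ and generic travel times (Theorem 5.1). For $k\ge n^2$, about $k^{\Theta(\sqrt n)}$ stages are necessary and sufficient. The hardest searches have about $k^{2/3}$ moves and take $\exp\Theta(k^{1/3})$ stages to learn.

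The closest earlier work is that of Han, Wang and Chen (2021). They show that under bandit feedback, a polynomial link of degree $d$ on subsets of $k$ arms has regret of order $\sqrt{k^dT}$. Their bounds involve the exact degree, which is $n$ for capture, and they have no side observations. Simchowitz, Jamieson and Recht (2016) use limited independence to prove lower bounds for best-of-$K$ bandits. Cortes et al. (2019) treat non-additive path gains computed by automata. Streeter and Golovin (2008) compete with a $1-1/e$ fraction of the best submodular reward. Castiglioni, Lunghi and Marchesi (2026) learn conjunctions of stochastic thresholds at a cost exponential in their number.

Several of our tools are borrowed. Approximating disjunctions by polynomials goes back to Linial and Nisan (1990) and, in learning, to Kalai et al. (2008). The dual description by locally indistinguishable distributions is taken from Bogdanov et al. (2016). The link between strong graph products and Ramsey numbers is due to Erdős, McEliece and Taylor (1971). Lemma E.1 builds on population recovery (Polyanskiy, Suresh and Wu 2017; De, O'Donnell and Servedio 2020).

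Section 2 gives the model, Section 3 the algorithm, Section 4 the lower bounds and Section 5 the HS game. All proofs are in the appendices. We write $[m]=\{1,\dots,m\}$, use $\mathbb I\{\cdot\}$ for indicators and $\|\cdot\|$ for the supremum norm.

## 2 Path Planning with Side-Observations and General Losses: Formulation

**The model.** Consider a directed acyclic graph (DAG), possibly with parallel edges, in which every path from the source to the destination has $n$ edges. Let $\mathcal P$ be the set of these paths $p=(p_1,\dots,p_n)$, and let $P=|\mathcal P|\ge2$. Fix a finite alphabet $\Sigma$ and a known function $f:\Sigma^n\to[0,1]$.

At stage $t$, an adversary chooses a state $\ell_t(e)\in\Sigma$ for each edge $e$. He also chooses a directed observation graph $G^O_t$ on the set of edges, containing all self-loops. These choices may depend on all earlier stages. Simultaneously the learner chooses $\tilde p_t\in\mathcal P$ and suffers $L_t(\tilde p_t)$, where
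$$L_t(p)=f(\ell_t(p_1),\dots,\ell_t(p_n)).$$
A path *reveals* $e$ if one of its edges has an arc to $e$ in $G^O_t$. After playing, the learner sees $G^O_t$ and the states of the edges revealed by $\tilde p_t$. Her regret is
$$R_T=\mathbb E\Big[\sum_{t\le T}L_t(\tilde p_t)-\min_{p\in\mathcal P}\sum_{t\le T}L_t(p)\Big].$$

**Degree.** A function on $\Sigma^n$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Additive losses are those of degree at most 1. Define
$$\xi_d(f)=\min\{\|f-g\|:\ g\text{ has degree at most }d\},\qquad \deg_\varepsilon(f)=\min\{d:\xi_d(f)\le\varepsilon\}.$$
For $\Sigma=\{0,1\}$, this is the usual approximate degree. The majority function has $\deg_{1/3}=\Theta(n)$ (Paturi 1992). The *capture loss* $\mathrm{NOR}_n(y)=\mathbb I\{y=0\}$ satisfies, by Buhrman et al. (1999),
$$\deg_\varepsilon(\mathrm{NOR}_n)=\Theta\big(\sqrt{n\log(1/\varepsilon)}\big)\qquad\text{for }2^{-n}\le\varepsilon\le1/3.\tag{1}$$

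**Observation types.** Let $H$ be an undirected graph with $|H|$ vertices, not complete. Two vertices are *confusable* if they are equal or adjacent. An instance has *type $H$* if, at each stage, the edges can be labelled by vertices of $H$ so that $p_i$ and $p'_i$ have arcs to each other whenever their labels are confusable. An instance with a fixed symmetric, non-complete observation graph has that graph as a type. In the CB and HS games, edges can be labelled by allocations or locations, and the type is an edgeless graph. We denote the edgeless graph on $k$ vertices by $I_k$.

Let $A(H,n,d)$ be the largest number of words of length $n$ over the vertices of $H$ such that any two are confusable in at most $d$ positions. Then $\alpha_j(H):=A(H,j,j-1)$ is the independence number of the $j$-th strong power of $H$. It is nondecreasing in $j$. The *Shannon capacity* (Shannon 1956) is
$$\mathrm{cap}(H)=\sup_j\alpha_j(H)^{1/j}=\lim_j\alpha_j(H)^{1/j}.$$

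Let $R^*_T(f,H)$ be the largest minimax regret over all DAGs with at most $|H|^n$ paths and a fixed, known observation graph of type $H$. The *learning time* $T^*_\varepsilon(f,H)$ is the least $T\geq1$ with $R^*_T(f,H)\le\varepsilon T$. The upper bounds of Section 3 also cover changing graphs that are seen only after playing. The lower bounds of Section 4 use i.i.d. adversaries.

## 3 Exp3-OT: An Algorithm for General Losses

Exp3-OT (OT for Observable Tuples) applies the implicit-exploration estimator of Kocák et al. (2014) and Vu et al. (2020) to tuples of edges. Its input is an approximation
$$\Big\|f-c-\sum_{S\in\mathcal S}h_S\Big\|\le\xi.\tag{2}$$
Here $c$ is a constant and $\mathcal S$ is a nonempty family of nonempty subsets of $[n]$. Each $h_S$ depends only on the coordinates in $S$ and takes values in $[0,b_S]$, with $b_S>0$. Write $p_S=\{p_i:i\in S\}$, and let $h_{t,S}(p)$ be the value of $h_S$ on the states of $p$ at stage $t$.

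> **Algorithm 1: Exp3-OT.** Parameters: $\eta>0$ and $\beta_S>0$ for $S\in\mathcal S$. For $t=1,\dots,T$:
>
> 1. Draw $\tilde p_t$ from $x_t(p)\propto\exp\big(-\eta\sum_{s<t}\hat L_s(p)\big)$.
> 2. For all $p$ and $S$, let $q_t(p,S)$ be the $x_t$-mass of the paths that reveal every edge of $p_S$.
> 3. Set $\hat L_t(p)=\sum_S\hat h_{t,S}(p)$, where
> $$\hat h_{t,S}(p)=\frac{h_{t,S}(p)\,\mathbb I\{\tilde p_t\text{ reveals every edge of }p_S\}}{q_t(p,S)+\beta_S}.$$

### 3.1 Running Time of the Exp3-OT Algorithm

The algorithm stores one weight per path, so its running time is polynomial in $P$ rather than in the size of the DAG. Our results concern the number of stages only. Even against a known random hider, optimal path-constrained search is NP-hard (Trummel and Weisinger 1986).

### 3.2 Performance of the Exp3-OT Algorithm

The regret is controlled by the quantities $Q_t(S)=\sum_px_t(p)/q_t(p,S)$.

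**Theorem 3.1.** *Suppose that $Q_t(S)\le\Gamma_S$ always holds, and let $B=\sum_Sb_S\sqrt{\Gamma_S}$. With $\eta=\sqrt{2\ln P/T}/B$ and $\beta_S=\sqrt{\ln P/(T\Gamma_S)}$,*
$$R_T\le2\xi T+4B\sqrt{T\ln P}.$$

**Theorem 3.2.** *Let $|S|=j$. Then $Q_t(S)\le P$. Moreover:*

(i) *if the instance has type $H$, then $Q_t(S)\le\alpha_j(H)\le\mathrm{cap}(H)^j$;*

(ii) *if $G^O_t$ is symmetric with independence number $\alpha$, then $Q_t(S)\le1+j+\dots+j^{\alpha-1}$.*

**Corollary 3.3.** *Let $1\le d\le n$. If $Q_t(S)\le\Gamma$ whenever $|S|\le d$, then a suitable choice of (2) gives*
$$R_T\le2\xi_d(f)\,T+52\,n^d\sqrt{\Gamma T\ln P}.$$
*For type $H$, another choice gives $R_T\le4\sqrt{\alpha_n(H)\,T\ln P}$.*

These statements are proved in Appendices A and B. For $d=0$, every algorithm has $R_T\le2\xi_0(f)T$. For a sum of edge losses and symmetric graphs, the two theorems recover the bound $O(n\sqrt{\alpha T\ln P})$ of Vu et al. after rescaling.

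## 4 Lower Bounds and the Minimax Regret

The approximation error in Corollary 3.3 cannot be avoided, and neither can its factor 2.

**Theorem 4.1.** *Let $0\le d<n$ and $A=A(H,n,d)$. For every $f$ and $T$,*
$$R^*_T(f,H)\ge2\xi_d(f)\,T\Big(1-\frac TA\Big)\qquad\text{and}\qquad R^*_T(f,H)\ge\frac{\xi_d(f)}{12}\min\{T,\sqrt{AT}\}.$$
*If $\alpha_1(H)\ge2n$, then $A\ge(\alpha_1(H)/2)^{d+1}$.*

Combining the upper and lower bounds gives our main result.

**Theorem 4.2.** *Let $f:\Sigma^n\to[0,1]$.*

(i) *If $\alpha_1(H)\ge2n$ and $0<\varepsilon\le1$, then for an absolute constant $C$,*
$$\tfrac12\big(\alpha_1(H)/2\big)^{\deg_\varepsilon(f)}\ \le\ T^*_\varepsilon(f,H)\ \le\ \frac{Cn\ln|H|}{\varepsilon^2}\big(n^2\,\mathrm{cap}(H)\big)^{\deg_{\varepsilon/4}(f)}.$$

(ii) *Let $s>0$ be a non-integer and $T=\lceil k^s\rceil$. Then*
$$\lim_{k\to\infty}\frac{R^*_T(f,I_k)}{T}=2\,\xi_{\lfloor s\rfloor}(f).$$

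(iii) *If $f$ has degree $D\ge1$, there are $c_f,C_f>0$ such that for all $H$ and $T$,*
$$c_f\min\{T,\sqrt{\alpha_D(H)T}\}\le R^*_T(f,H)\le C_f\min\{T,\sqrt{\alpha_D(H)T\ln|H|}\}.$$

(iv) *For every $H$, as $n\to\infty$ through odd values,*
$$T^*_{1/n}(\mathrm{Majority}_n,H)^{1/n}\to\mathrm{cap}(H).$$

By (ii), the optimal learning curve is a staircase. It drops only when the horizon passes a power of $k$, and its levels are twice the approximation errors of $f$. By (iv), the capacity in the upper bounds is necessary. For the pentagon, which has $\alpha_1=2$, majority takes $5^{n/2+o(n)}$ stages, by the theorem of Lovász (1979).

We next return to the independence number of the observation graph, computed while ignoring directions.

**Theorem 4.3.** *Let $f$ have degree $D\ge2$. There is $c_f>0$ such that the following hold.*

(i) *If all observation graphs are symmetric with independence number at most $\alpha$, then Exp3-OT has $R_T\le52\,n^D\sqrt{D^\alpha T\ln P}$.*

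(ii) *For every $\alpha\ge10$, there is such an instance with $P=\lfloor D^{\alpha/5-1}\rfloor$ paths and minimax regret at least $c_f\min\{T,\sqrt{PT}\}$.*

(iii) *For every $P\ge2$, there is an instance with $P$ paths, a directed observation graph of independence number 2, and minimax regret at least $c_f\min\{T,\sqrt{PT}\}$.*

The table shows the resulting worst-case rates for large $T$ and $\alpha$. It omits logarithms and factors depending only on $f$. The first column is known (Kocák et al. 2014; Vu et al. 2020).

| | Additive loss | Degree $D\ge2$ |
|---|---|---|
| Symmetric | $\sqrt{\alpha T}$ | $D^{\Theta(\alpha)}\sqrt T$ |
| Non-symmetric | $\sqrt{\alpha T}$ | $\sqrt{PT}$, already for $\alpha=2$ |

Theorems 4.1–4.3 are proved in Appendices C and D.

## 5 Hide-and-Seek Games with a Moving Hider

### 5.1 The Game as an SOPPP

There are $k$ locations, with known travel times $\tau(j,j')>0$ for all $j,j'\in[k]$, including $j=j'$. At each stage the seeker chooses a search $z\in[k]^n$. She inspects $z_i$ at time $\sum_{r<i}\tau(z_r,z_{r+1})$.

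Simultaneously the hider chooses a trajectory, which at each time is either at one location or out of sight. His speed is unrestricted. The seeker's loss is 0 if some inspection meets him, and 1 otherwise. Afterwards she reads the *log* of each location she visited, that is, the set of times at which the hider was there. As in the model of Vu et al., a visit therefore tells her what the same location would have yielded at any other point of the search.

This game is an SOPPP with loss $\mathrm{NOR}_n$. The DAG is the tree of prefixes of searches, with its leaves merged. Labelling each edge by the location it reaches shows that the type is $I_k$.

Call $\tau$ *generic* if different multisets of at most $n-1$ moves have different total durations. Almost every $\tau$ is generic, and so is any assignment of distinct powers of $n$. Let $T^{\rm HS}_\varepsilon$ be the least horizon $T\ge1$ at which the minimax regret is at most $\varepsilon T$.

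### 5.2 Learning Time of the Game

**Theorem 5.1.** *Let $n\le k$ and $2^{-n/3}\le\varepsilon\le1/4$. Put $\lambda=\log_2(1/\varepsilon)$ and*
$$\Lambda=\sqrt{n\lambda}\;\ln\Big(1+\frac{k\sqrt\lambda}{n^{3/2}}\Big).$$
*There are absolute constants $c,C>0$ such that, for every generic $\tau$,*
$$e^{c\Lambda}\le T^{\rm HS}_\varepsilon\le e^{C\Lambda}\,n\ln k.$$
*The upper bound holds for every $\tau$.*

The proof is in Appendix E. Up to the factor $n\ln k$, the learning time is $k^{\Theta(\sqrt{n\lambda})}$ when $k\ge n^2$, and $\varepsilon^{-\Theta(k/n)}$ when $k\sqrt\lambda\le n^{3/2}$. For fixed $\varepsilon$, the largest value of $\Lambda$ over $n$ is $\Theta(k^{1/3})$.

The searches may also be restricted, for instance by the coherence constraint of Vu et al. Under any restriction, Corollary 3.3 and (1) still give learning time $k^{O(\sqrt{n\lambda})}$. The same argument applies to the CB game with $k$ troops in which the learner must win every battlefield, or at least one. There it gives $(nk)^{O(\sqrt{n\lambda})}$ stages.

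### 5.3 Searches That Stop at the First Meeting

The results above use observations beyond the first meeting. The next statement, proved in Appendix F, shows that these cannot be dispensed with. It holds on every DAG, including those of polynomial size. The states are unrestricted, which corresponds to several hiders.

**Proposition 5.2.** *Let $f=\mathrm{NOR}_n$. Suppose the learner observes only the position of the first edge of her path with state 1, if there is one. Then on every DAG, the minimax regret is at least $\frac Tn\big(1-\frac TP\big)$.*

## 6 Conclusion

For non-additive losses, the value of side observations is governed by approximate degree and by the strong powers of the observation graph. This gives a subexponential learning time for catching a moving hider, with a matching lower bound.

The lower bounds of Section 4 and Theorem 5.1 use DAGs whose number of edges is at least the learning time. The HS instances have short descriptions, but the hider exploits a very fine time scale. When all travel times are equal, our upper bound still holds, and we do not know whether it is tight.

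## References

- Alon, N.; Cesa-Bianchi, N.; Gentile, C.; Mannor, S.; Mansour, Y.; Shamir, O. 2017. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- Bogdanov, A.; Ishai, Y.; Viola, E.; Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Buhrman, H.; Cleve, R.; de Wolf, R.; Zalka, C. 1999. Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Castiglioni, M.; Lunghi, A.; Marchesi, A. 2026. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
- Cesa-Bianchi, N.; Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Cortes, C.; Kuznetsov, V.; Mohri, M.; Rahmanian, H.; Warmuth, M. 2019. Online non-additive path learning under full and partial information. *ALT*.
- De, A.; O'Donnell, R.; Servedio, R. 2020. Sharp bounds for population recovery. *Theory of Computing*.
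- Erdős, P.; McEliece, R.; Taylor, H. 1971. Ramsey bounds for graph products. *Pacific J. Math.*
- Han, Y.; Wang, Y.; Chen, X. 2021. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- Kalai, A.; Klivans, A.; Mansour, Y.; Servedio, R. 2008. Agnostically learning halfspaces. *SIAM J. Comput.*
- Kocák, T.; Neu, G.; Valko, M.; Munos, R. 2014. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*.
- Linial, N.; Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica*.
- Lovász, L. 1979. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*.
- Neu, G. 2015. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*.
- Paturi, R. 1992. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.
- Polyanskiy, Y.; Suresh, A. T.; Wu, Y. 2017. Sample complexity of population recovery. *COLT*.
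- Shannon, C. 1956. The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory*.
- Simchowitz, M.; Jamieson, K.; Recht, B. 2016. Best-of-K bandits. *COLT*.
- Streeter, M.; Golovin, D. 2008. An online algorithm for maximizing submodular functions. *NIPS*.
- Trummel, K.; Weisinger, J. 1986. The complexity of the optimal searcher path problem. *Operations Research*.
- Vu, D. Q.; Loiseau, P.; Silva, A.; Tran-Thanh, L. 2020. Path planning problems with side observations—when colonels play hide-and-seek. *AAAI*. arXiv:1905.11151.
- Wen, Y. 2025. Adversarial combinatorial semi-bandits with graph feedback. *ICML*.

## Appendix

### A Proof of Theorem 3.1

Let $F_t=\sum_Sh_{t,S}$, and let $\mathbb E_t$ denote expectation over the draw of $\tilde p_t$. By (2), $R_T-2\xi T$ is at most the expectation of
$$\sum_t\langle x_t,F_t-\hat L_t\rangle+\Big(\sum_t\langle x_t,\hat L_t\rangle-\min_p\sum_t\hat L_t(p)\Big)+\max_p\sum_t\big(\hat L_t(p)-F_t(p)\big).$$

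*First term.* We have $h_{t,S}(p)-\mathbb E_t\hat h_{t,S}(p)\le b_S\beta_S/q_t(p,S)$. The term therefore has expectation at most $T\sum_Sb_S\beta_S\Gamma_S=B\sqrt{T\ln P}$.

*Second term.* The estimates are nonnegative. The usual analysis of exponential weights, through $e^{-a}\le1-a+a^2/2$, bounds this term by
$$\frac{\ln P}\eta+\frac\eta2\sum_t\langle x_t,\hat L_t^2\rangle.$$
For each $S$ we have $\mathbb E_t\langle x_t,\hat h_{t,S}^2\rangle\le b_S^2Q_t(S)$. Minkowski's inequality then gives $\mathbb E_t\langle x_t,\hat L_t^2\rangle\le B^2$. So the term has expectation at most $B\sqrt{2T\ln P}$.

*Third term.* We follow Neu (2015). Fix $p$ and $S$. Put $u=h_{t,S}(p)/b_S\in[0,1]$ and $v=\beta_SuJ/q_t(p,S)$, where $J$ is the indicator in Algorithm 1. Then
$$\beta_S\hat h_{t,S}(p)/b_S\le v/(1+v)\le\ln(1+v).$$
Since $\mathbb E_tv=\beta_Su$,
$$\mathbb E_t\exp\big(\beta_S(\hat h_{t,S}(p)-h_{t,S}(p))/b_S\big)\le(1+\beta_Su)e^{-\beta_Su}\le1.$$
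Iterating over $t$, summing over $p$ and applying Jensen's inequality gives
$$\mathbb E\max_p\sum_t\big(\hat h_{t,S}(p)-h_{t,S}(p)\big)\le\frac{b_S\ln P}{\beta_S}.$$
The sum of these bounds over $S$ is $B\sqrt{T\ln P}$. Finally, $2+\sqrt2\le4$. ∎

### B Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Call a sequence of paths $p^1,\dots,p^m$ *unrevealing* if, for all $a<b$, the path $p^b$ fails to reveal some edge of $p^a_S$. We first show that $Q_t(S)\le m$ for some unrevealing sequence, using the greedy argument of Alon et al. (2017).

Start with $U=\mathcal P$. For $p\in U$, let $q_U(p)\le q_t(p,S)$ be the mass of the paths in $U$ that reveal $p_S$. Choose $p\in U$ minimizing $q_U$, and delete from $U$ all paths that reveal $p_S$, including $p$ itself. The deleted paths have total mass $q_U(p)$, and each of them has $q_t(\cdot,S)\ge q_U(p)$. They therefore contribute at most 1 to $Q_t(S)$. Repeat until $U$ is empty. The chosen paths are distinct and form an unrevealing sequence, so $Q_t(S)\le m\le P$.

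(i) Consider the label words of $p^1,\dots,p^m$ on the positions in $S$. If two of them were confusable in all $j$ positions, the later path would reveal the earlier tuple. Hence $m\le\alpha_j(H)$.

(ii) We claim that if $m>\sum_{r=0}^{a-1}j^r$, then the edges of the sequence contain an independent set of size $a+1$. This is clear for $a=0$. For $a\ge1$, some edge $e\in p^1_S$ is unrevealed by at least $(m-1)/j>\sum_{r=0}^{a-2}j^r$ later paths. By induction, the edges of these paths contain an independent set of size $a$. By symmetry and the self-loops, $e$ is distinct from these edges and adjacent to none of them. Adding $e$ proves the claim. Now take $a=\alpha$. ∎

**Corollary 3.3.** Fix $o\in\Sigma$. Let $y^R$ denote $y$ with the coordinates outside $R$ replaced by $o$, and define
$$\nabla_Sg(y)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}g(y^R).$$
This function depends only on the coordinates in $S$. It vanishes if $g$ has degree less than $|S|$, and $g=\sum_S\nabla_Sg$ by Möbius inversion.

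Let $g$ attain $\xi_d(f)$. Since $\xi_d(f)\le1/2$, we have $\|g-1/2\|\le1$. Hence $\|\nabla_Sg\|\le2^{|S|}$ for nonempty $S$. For $1\le|S|\le d$, take $h_S=\nabla_Sg+2^{|S|}$ and $b_S=2^{|S|+1}$. Then (2) holds with $\xi=\xi_d(f)$, and
$$4B\le8\sqrt\Gamma\sum_{j=1}^d\frac{(2n)^j}{j!}\le8(e^2-1)n^d\sqrt\Gamma\le52\,n^d\sqrt\Gamma.$$
For the last bound of the corollary, take the single term $h_{[n]}=f$. ∎

### C Lemmas on Indistinguishable Distributions

**Lemma C.1.** *For every $\varphi:\Sigma^m\to[0,1]$ and $d\ge0$, there are distributions $\mu_0,\mu_1$ with equal marginals on every set of at most $d$ coordinates, such that $\mathbb E_{\mu_0}\varphi-\mathbb E_{\mu_1}\varphi=2\xi_d(\varphi)$.*

*Proof.* If $\xi_d(\varphi)=0$, take $\mu_0=\mu_1$. Otherwise, linear programming duality gives a signed measure $\psi$ with $\|\psi\|_1=1$ that annihilates all functions of degree at most $d$ and satisfies $\langle\psi,\varphi\rangle=\xi_d(\varphi)$. It has total mass zero, so $\mu_0=2\psi^+$ and $\mu_1=2\psi^-$ are as required. ∎

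**Lemma C.2.** *Fix an observation graph. Let $U$ index disjoint blocks of $m$ edges each, and give all other edges fixed states. Let $\varphi:\Sigma^m\to[0,1]$ and let $\mu_0,\mu_1$ be distributions with $\Delta=\mathbb E_{\mu_0}\varphi-\mathbb E_{\mu_1}\varphi\ge0$. Call a path informative for $u$ if $\mu_0$ and $\mu_1$ have different marginals on the part of block $u$ that it reveals. Assume that:*

(a) *each path is informative for at most $\varrho|U|$ blocks;*

(b) *for each block, some path has loss equal to $\varphi$ of that block's states;*

(c) *for each path, there is a block such that the path's loss is always at least $\varphi$ of that block's states.*

*Then the minimax regret is at least $\Delta T(1-\varrho T)$. If $0<\varrho\le1/2$, it is also at least $\frac\Delta{24}\min\{T,\sqrt{T/\varrho}\}$.*

*Proof.* Under $\mathbb P_0$, draw all blocks independently from $\mu_0$ at every stage. Under $\mathbb P_u$, draw block $u$ from $\mu_1$ instead. Let $N_u$ count the plays that are informative for $u$. By (a), the average of $N_u$ over $u$ is at most $\varrho T$.

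A path that is not informative for $u$ has the same law of observations under $\mathbb P_u$ and $\mathbb P_0$. The observations determine its loss, so by (c) its expected loss under $\mathbb P_u$ is at least $\mathbb E_{\mu_0}\varphi$. Any other path has expected loss at least $\mathbb E_{\mu_1}\varphi$. By (b), the regret under $\mathbb P_u$ is therefore at least
$$\Delta\,(T-\mathbb E_uN_u).\tag{3}$$

The two processes agree until the first informative play, so $\mathbb P_u(N_u=0)=\mathbb P_0(N_u=0)$. The average of this probability over $u$ is at least $1-\varrho T$. This gives the first bound.

For the second bound, let $\gamma=\min\{1/2,(8\varrho T)^{-1/2}\}$. Replace $\mu_0$ by $\bar\mu=(\mu_0+\mu_1)/2$ and $\mu_1$ by $\bar\mu+\gamma(\mu_1-\mu_0)/2$. Then (3) holds with gap $\gamma\Delta/2$.

The likelihood ratio of the two new laws is $1+\gamma\zeta$, where $|\zeta|\le1$ and $\mathbb E_{\bar\mu}\zeta=0$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the chain rule bounds the divergence between the laws of the learner's history by $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\gamma^2\mathbb E_0N_u$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_uN_u$ is at most
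$$\varrho T+T\sqrt{\gamma^2\varrho T/2}\le3T/4.$$
Thus some $u$ gives regret at least $\gamma\Delta T/8$. ∎

### D Proofs of Theorems 4.1, 4.2 and 4.3

**Theorem 4.1.** Take $A$ words, any two of which are confusable in at most $d$ positions. We have $2\le A\le|H|^n$. Build $A$ internally disjoint paths labelled by these words. In the observation graph, join two edges exactly when they have the same position and confusable labels.

Each path reveals at most $d$ edges of any other path. Apply Lemma C.2 with the paths as blocks, $\varphi=f$, the distributions of Lemma C.1, and $\varrho=1/A$. This gives both regret bounds.

If $\alpha_1(H)\ge2n$, choose a prime $q\in(\alpha_1(H)/2,\alpha_1(H)]$. Identify $\mathbb F_q$ with an independent set of $H$. Evaluating all polynomials of degree at most $d$ at $n$ distinct points gives $q^{d+1}$ words, any two of which agree in at most $d$ positions. ∎

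The next two proofs share a preliminary step. If $f$ has degree exactly $D\ge1$, then $\nabla_Sf\ne0$ for some $S$ of size $D$. Let $\varphi$ be the restriction of $f$ obtained by fixing the coordinates outside $S$ to $o$. It has degree $D$, so $\Delta_f:=2\xi_{D-1}(\varphi)>0$. Lemmas C.1 and C.2 then give:

> (★) Suppose the DAG consists of $P\ge2$ internally disjoint paths, and no path reveals all of $p_S$ for another path $p$. Then the minimax regret is at least $\frac{\Delta_f}{24}\min\{T,\sqrt{PT}\}$.

**Theorem 4.2.** Throughout, $\ln P\le n\ln|H|$.

(i) The lower bound is trivial if $\deg_\varepsilon(f)=0$. Otherwise take $d=\deg_\varepsilon(f)-1$ in Theorem 4.1. For $T\le A/2$, it gives $R^*_T\ge\xi_d(f)T>\varepsilon T$.

For the upper bound, take $d=\deg_{\varepsilon/4}(f)$. Corollary 3.3 gives
$$R^*_T\le\varepsilon T/2+52\sqrt{(n^2\mathrm{cap}(H))^d\,T\ln P}.$$

(ii) Let $d=\min\{\lfloor s\rfloor,n\}$. Corollary 3.3 gives $R^*_T/T\le2\xi_d(f)+O_n\big(\sqrt{k^{d-s}\ln k}\big)$. If $d=n$, then $\xi_d(f)=0$ and we are done. If $d<n$, Theorem 4.1 gives, for $k\ge2n$,
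$$R^*_T/T\ge2\xi_d(f)\big(1-T(2/k)^{d+1}\big).$$
Both bounds tend to $2\xi_d(f)$.

(iii) The upper bound follows from Corollary 3.3 with $d=D$ and from $R_T^*\le T$. For the lower bound, take $\alpha_D(H)$ words of length $D$, no two of which are confusable in every position. Place them on the positions in $S$, and use one fixed label elsewhere. Build the instance as in the proof of Theorem 4.1, and apply (★).

(iv) Parity is orthogonal to all functions of degree less than $n$. Hence
$$\xi_{n-1}(\mathrm{Majority}_n)\ge2^{-n}\Big|\sum_{w>n/2}(-1)^w\binom nw\Big|=2^{-n}\binom{n-1}{(n-1)/2}.$$
This is of order $n^{-1/2}$, so it exceeds $1/n$ for large $n$. Theorem 4.1 with $d=n-1$ and the last bound of Corollary 3.3 now give
$$\alpha_n(H)/2\le T^*_{1/n}\le\big\lceil16\,n^3\alpha_n(H)\ln|H|\big\rceil.$$
Take $n$-th roots. ∎

**Theorem 4.3.** (i) Combine Theorem 3.2(ii) and Corollary 3.3, with $d=D$ and $\Gamma=D^\alpha$.

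For the other two parts, take $P$ internally disjoint paths, and write $(u,i)$ for the $i$-th edge of path $u$. Edges of the same path all reveal each other. To each ordered pair $u\ne v$ we assign a position $c(u,v)\in S$, and we ensure that path $v$ does not reveal $(u,c(u,v))$. By (★), it then remains only to bound the independence number.

(ii) Choose the positions $c(u,v)$ independently and uniformly from $S$. For $u\ne v$, join $(u,i)$ and $(v,j)$ unless $i=c(u,v)$ or $j=c(v,u)$.

An independent set has at most one member in each path. A member with position outside $S$ can be moved to any position in $S$ without destroying independence. So it suffices to consider positions in $S$.

Two such edges on different paths are non-adjacent with probability $\rho=1-(1-1/D)^2$. These events are independent across pairs of paths. We have $\rho\le D^{-2/5}$: this is checked directly for $D=2,3$, and follows from $\rho\le2/D$ for $D\ge4$. The expected number of independent sets of size $\alpha+1$ is therefore less than $(PD\rho^{\alpha/2})^{\alpha+1}\le1$. Some choice of $c$ has none.

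(iii) Fix distinct $i_1,i_2\in S$. Set $c(u,v)=i_1$ if $u<v$, and $c(u,v)=i_2$ otherwise. For $u\ne v$, include the arc $(v,j)\to(u,i)$ unless $i=c(u,v)$. The only pairs with no arc in either direction are $\{(u,i_1),(v,i_2)\}$ with $u<v$. These pairs form a bipartite graph, so no three edges are independent. ∎

### E Proof of Theorem 5.1

Put $\nu=\sqrt{n\lambda}$ and $x=k\nu/n^2$, so that $\Lambda=\nu\ln(1+x)$. We have $2\le\lambda\le n/3$ and $x\ge\sqrt{\lambda/n}$. Hence $\Lambda\ge\lambda/2$.

**Lower bound.** We begin with a simple estimate. In the first stage, let the hider appear at time 0 at a uniformly random location. Let him stay out of sight at all other times and stages. This forces regret at least $1/2$, so
$$T^{\rm HS}_\varepsilon\ge1/(2\varepsilon)\ge2^{\lambda/2}\ge2.\tag{4}$$

Now let $m$ be an integer with $\lambda\le m\le n/2$. Choose disjoint sets $V,V'$ of $\lfloor k/2\rfloor\ge k/3$ locations, with a bijection $j\mapsto j'$ between them. Let $U$ be the set of sequences of $m$ distinct elements of $V$. For $u\in U$, consider a search that begins with
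$$u'_1,\dots,u'_m,u_1,\dots,u_m.$$
The *block* of $u$ consists of the inspections $m+1,\dots,2m$ of this search.

By genericity, the time of such an inspection determines the multiset of preceding moves. These moves form a simple directed path, so they determine the whole prefix, and hence $u$. This has two consequences.

- All inspections in all blocks occur at distinct times. A single hider can therefore realize any assignment of states to the blocks, staying out of sight otherwise. All edges outside the blocks then have state 0.
- A search contains inspections from at most one block.

Thus (b) and (c) of Lemma C.2 hold with $\varphi=\mathrm{NOR}_m$.

Let $r=\deg_\varepsilon(\mathrm{NOR}_m)$. By (1), $r\ge c_0\sqrt{m\lambda}$ for an absolute constant $c_0\le1$. Lemma C.1 with $d=r-1$ gives distributions with $\Delta>2\varepsilon$.

A search is informative for $u$ only if it visits at least $r$ of $u_1,\dots,u_m$. It visits at most $n$ locations. So (a) holds with
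$$\varrho=\binom mr\Big(\frac{3n}k\Big)^r\le\Big(\frac{C_0\sqrt{m/n}}x\Big)^r,\qquad C_0=\frac{3e}{c_0}.$$
Lemma C.2 gives $T^{\rm HS}_\varepsilon\ge1/(2\varrho)$. Together with (4), this gives $T^{\rm HS}_\varepsilon\ge\varrho^{-1/2}$.

It remains to choose $m$. Put $x_0=C_0^2$ and $m=\big\lfloor\frac n2\min\{1,(x/x_0)^2\}\big\rfloor$.

If $m\ge\lambda$, then $C_0\sqrt{m/n}/x\le\max\{x,x_0\}^{-1/2}$ and $r\ge\frac{c_0}2\nu\min\{1,x/x_0\}$. Therefore
$$\ln(1/\varrho)\ge\tfrac{c_0}4\,\nu\min\{1,x/x_0\}\,\ln\max\{x,x_0\}=\Omega(\Lambda).$$

If $m<\lambda$, then $x<x_0$, because $\lfloor n/2\rfloor\ge\lambda$. Also $\frac n2(x/x_0)^2\le2\lambda$. Hence $\Lambda\le\nu x\le2x_0\lambda$, and (4) suffices.

**Upper bound.** We need an estimator that tests whether a set is empty from a random sample of it. The duality and the three-lines step below follow Polyanskiy, Suresh and Wu (2017). The three-circles step uses the fact that the set has at most $n$ elements.

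**Lemma E.1.** *Let $\beta,\beta_0\in(0,1/2]$. There is $\phi:\{0,\dots,n\}\to\mathbb R$ with $\|\phi\|\le K:=(1+\beta_0/\beta)^{15n\beta_0}$ such that*
$$\big|\mathbb E\,\phi(\mathrm{Bin}(s,\beta))-\mathbb I\{s=0\}\big|\le e^{-n\beta_0^2}\qquad\text{for all }0\le s\le n.$$

*Proof.* Let $\Phi_{sj}=\Pr[\mathrm{Bin}(s,\beta)=j]$. By the minimax theorem, the least possible error under the constraint $\|\phi\|\le K$ is
$$\max_{\|\psi\|_1\le1}\big(\psi_0-K\|\psi\Phi\|_1\big).$$
It therefore suffices to show that $\psi_0\ge e^{-n\beta_0^2}$ implies $\delta:=\|\psi\Phi\|_1\ge1/K$.

Let $F(w)=\sum_s\psi_sw^s$, so that $|F|\le1$ on the unit disc. Let $M_b$ be the maximum of $|F|$ on the disc $\mathcal D_b=\{|w-(1-b)|\le b\}$. Since $F(1-\beta+\beta w)=\sum_j(\psi\Phi)_jw^j$, we have $M_\beta\le\delta$.

The map $w\mapsto1/(1-w)$ sends the unit disc to $\{\mathrm{Re}\ge1/2\}$, the disc $\mathcal D_b$ to $\{\mathrm{Re}\ge1/(2b)\}$, and 0 to 1. For $b\le1/2$, the three-lines theorem gives $|F(0)|\le M_b^{b/(1-b)}\le M_b^{b}$. Thus
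$$M_b\ge e^{-n\beta_0^2/b}.\tag{5}$$

Put $y=\beta_0/\beta$. If $y\le1$, then (5) with $b=\beta$ gives $\ln(1/\delta)\le n\beta_0y\le2n\beta_0\ln(1+y)$.

If $y>1$, consider the discs centred at $1-\beta$ with radii $\beta$, $2\beta_0$ and $4\beta_0$.

- On the first, $|F|\le\delta$.
- The second contains $\mathcal D_{\beta_0}$, so by (5) the maximum of $|F|$ on it is at least $e^{-n\beta_0}$.
- On the third, $|F|\le(1+4\beta_0)^n\le e^{4n\beta_0}$.

The three-circles theorem gives $-n\beta_0\le\ln\delta/\log_2(4y)+4n\beta_0$. Since $4y\le(1+y)^2$,
$$\ln(1/\delta)\le5n\beta_0\log_2(4y)\le15n\beta_0\ln(1+y).\qquad∎$$

We now construct a random set $W$ of locations and, for every search $z$, an estimate $Y(z)$ of its loss. The estimate can be computed from one search, has bias at most $\varepsilon/4$, and satisfies $|Y(z)|\le K_1=e^{O(\Lambda)}$.

*Case $450\nu\le n$.* Take $\beta_0=2\nu/n$ and $\beta=n/(e^2(1+x)k)$ in Lemma E.1. The error is $e^{-4\lambda}\le\varepsilon/8$. Moreover,
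$$1+\beta_0/\beta\le1+15x(1+x)\le(1+x)^{15},$$
so $\|\phi\|\le(1+x)^{450\nu}=e^{450\Lambda}$.

Put each location in $W$ independently with probability $\beta$. Let $Z$ be the set of locations at which $z$ meets the hider, and define
$$Y(z)=\phi(|Z\cap W|)\,\mathbb I\{|W|\le n\}.$$
If $|W|\le n$, one search visits all of $W$, and its logs determine $Z\cap W$ for every $z$. We have
$$\Pr[|W|>n]\le(ek\beta/n)^n=(e(1+x))^{-n}.$$
The truncation therefore adds at most $e^{-n}\le\varepsilon/8$ to the bias.

*Case $450\nu>n$.* Let $W$ be a uniformly random set of $n$ locations. If $W$ contains all locations of $z$, let $Y(z)$ be the loss of $z$ divided by the probability of this event. Otherwise let $Y(z)=0$. This estimate is unbiased and at most $\binom kn\le(ek/n)^n$. Since $\nu>n/450$ and $x>k/(450n)$, this bound is $e^{O(\Lambda)}$.

The seeker now proceeds as follows. With probability $\gamma=\varepsilon/4$, she draws $W$, visits it if $|W|\le n$ (and plays any search otherwise), and sets $\hat L_t=Y/\gamma$. With the remaining probability, she samples a search from exponential weights on the past estimates and sets $\hat L_t=0$.

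The estimates lie in $[-K_1/\gamma,K_1/\gamma]$. Exponential weights has regret at most $(K_1/\gamma)\sqrt{2T\ln P}$ on such a sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). By Hoeffding's lemma, the same quantity bounds $\mathbb E\max_z\sum_t(\hat L_t(z)-\mathbb E_t\hat L_t(z))$. Adding the cost of exploration and twice the bias,
$$R_T\le\frac{3\varepsilon T}4+\frac{8K_1}\varepsilon\sqrt{2Tn\ln k}.$$
This is at most $\varepsilon T$ once $T\ge2^{11}K_1^2\varepsilon^{-4}n\ln k$. Since $\Lambda\ge\lambda/2\ge1$, that threshold is $e^{O(\Lambda)}n\ln k$. ∎

### F Proof of Proposition 5.2

All paths have the same length, so each edge that lies on a path has a well-defined position. Fix a path $u$. At each stage, draw $J$ uniformly from $\{0,\dots,n-1\}$ and give state 1 to exactly the following edges:

- the edge $u_J$ if $J\ge1$, and the edge $u_n$ if $J=0$;
- every edge other than $u_i$ at each position $i$ with $J<i\le n-1$.

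Fix a path $p$ and a position $i\le n-1$. Let $r_i$ be the last position up to $i$ at which $p$ differs from $u$, with $r_i=0$ if there is none. The first $i$ edges of $p$ all have state 0 exactly when $J>i$ or $J=r_i$. This has probability $(n-i)/n$, whatever $p$ and $u$ are.

Only the value $J=r_{n-1}$ passes the first $n-1$ positions. It leads to a meeting at position $n$ exactly when $r_{n-1}=0$ and $p_n=u_n$, that is, when $p=u$.

Thus $u$ always has loss 0. Every other path has expected loss $1/n$, and the law of its feedback depends on neither the path nor $u$. As in Lemma C.2, for uniformly random $u$ the learner never plays $u$ with probability at least $1-T/P$. Her regret is therefore at least $\frac Tn\big(1-\frac TP\big)$. ∎
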